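# Supporting Contended I/O in Hard Real-time Systems via Per-resource Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time jobs alternate between processors and I/O devices, and they compete for both. We study implicit-deadline sporadic tasks on $K\ge2$ resource pools, all preemptible at slot boundaries without overhead. The scheduler is deterministic and online. It knows each task's budget on each pool, but not the number, order or lengths of a job's phases. Suppose that each task's total budget is at most a fraction $z\le 1/2$ of its period. We prove that the largest utilization that can be guaranteed on all pools at once is

$$1-z^{\Theta(1/K)},$$

with absolute constants in the exponent. For fixed $K$, the loss due to contention therefore vanishes as tasks become light, whatever the number of tasks, their periods and the pool sizes. No I/O operation has to be reordered. Our algorithm gives a job different priorities on different pools. In contrast, any scheduler that uses one fixed priority per job on all pools, such as global EDF, is limited to $1/K$ however light the tasks are. The matching impossibility result uses jobs with many phases and holds even if bounded tardiness is allowed.

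## 1. Introduction

Suspension-aware analysis usually treats an I/O operation as a delay of bounded length. When tasks share a device, that delay depends on the schedule, so the device and the processors must be scheduled together.

Consider one CPU, one disk, and 100 jobs that each need up to 1 ms of either resource, in a data-dependent order. Each resource has at most 100 ms of work. If both resources rank the jobs in the same order, all jobs may follow the top job back and forth, and the batch can take almost 200 ms. A different choice of priorities finishes within 128 ms for every interleaving (Sec. 5).

Tong and Liu [15] showed that the utilization loss caused by reads and writes can be removed by restructuring applications, so that the scheduler decides when I/O occurs. They assumed unlimited device capacity and left co-scheduling on multiple resources open. We address that problem when the scheduler neither controls nor knows the interleaving. The question is how much of every resource can still be promised to hard real-time (HRT) tasks.

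**Overview.** Work on uncontended suspensions is surveyed in [5]. Analyses whose loss does not grow with the number of tasks appear in [12, 15]. For contended resources, Huang, Chen and Reineke [10] obtain a constant speedup factor for fixed-priority scheduling of cores with one shared resource. The pipeline test of [1] gives a per-stage bound of order $1/K$ for $K$ stages. Recent CPU–accelerator scheduling [16] assigns local deadlines to a known sequence of segments.

In job shop scheduling, the offline results of [3, 14] require known routes. The closest online result is due to Kimbrel and Saia [11]. For one batch on two machines, they use a random priority order on one machine and its reverse on the other. This is $3/2$-competitive in expectation against an oblivious adversary. They also show that, without knowledge of the jobs, no deterministic algorithm is asymptotically better than 2-competitive. We know of no earlier worst-case guarantee that approaches full utilization under unknown interleavings.

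**Contributions.** All results are for the model of Sec. 2, in which interleavings are arbitrary and every resource is preemptible at slot boundaries.

- We give an online algorithm, BID, that meets all deadlines when every pool has load at most $1-7/q$ and $z\le(4q)^{-25K}$, for any integer $q\ge8$ (Theorem 1).
- No scheduler with one fixed priority per job on all pools has a utilization bound above $1/K$ (Theorem 2).
- No online scheduler has a utilization bound above $1-z^{1/(K-1)}/6$ or above $14\log_2(1/z)/K$, even for bounded tardiness (Theorem 3).
- For all $K\ge2$ and $0<z\le1/2$, the optimal bound is $1-z^{\Theta(1/K)}$ (Theorem 4).

The constants in Theorem 1 are far too large for use as an engineering test. The theorem establishes the form of the optimal bound, and Theorem 3 shows that its exponential dependence on $K$ is unavoidable.

Several tools come from elsewhere. For two pools, our bids produce opposite priority orders, as in [11]. Grids of probability vectors are used in calibrated forecasting [8], and geometric job classes without migration in [2]. The orthogonality argument of Lemma 5 is standard and is used for prediction across time scales in [7, 13]. The potential in Lemma 8 is the exponential potential of online learning [4].

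**Organization.** Sec. 2 defines the model. Sec. 3 presents and analyzes BID. Sec. 4 proves the impossibility results. Sec. 5 works through a special case, and Sec. 6 concludes.

## 2. System Model

**Platform model.** Time is discrete, and *slot* $t$ is the interval $[t,t+1)$, for $t=0,1,\dots$. There are $K$ *pools*. Pool $r$ consists of $m_r$ identical units, such as processors or device channels.

**Task model.** There are $n$ sporadic tasks. Task $\tau_i$ has an integer period $T_i$ and integer budgets $C_{i,r}\ge0$, not all zero. Its jobs are released at integer times at least $T_i$ apart, and each is due $T_i$ after its release.

A job is a nonempty sequence of *requests*. Each request names a pool, and pool $r$ is named at most $C_{i,r}$ times. Serving a request takes one unit of that pool for one slot. The requests of a job are served in order, at most one per slot. A job cannot start until the previous job of its task has finished. Different jobs of a task may have different sequences. Let

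$$C_i=\sum_r C_{i,r},\qquad Z_{\max}=\max_i\frac{C_i}{T_i},\qquad \rho_r=\frac1{m_r}\sum_i\frac{C_{i,r}}{T_i}.$$

We call $\rho_r$ the *load* of pool $r$. Loads of at most 1 are necessary under any scheduler. An uncontended suspension, as in [15], is a visit to a pool with at least $n$ units.

**Definition 1.** The *size* of a job of $\tau_i$ is $\sigma_i=\sum_r C_{i,r}/m_r$. A service on pool $r$ *consumes* $1/m_r$ of this size.

Thus $\sigma_i\le C_i$ and $\sum_i\sigma_i/T_i=\sum_r\rho_r$. A fully occupied pool consumes total size 1 per slot.

**Definition 2.** An *online scheduler* is deterministic and knows the task and platform parameters. At the start of each slot it sees the releases and completions so far, and the current request of each task's oldest unfinished job. It does not see later requests.

Randomization does not help if deadlines must be met for every outcome of the random choices, since those choices can then be fixed.

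**Definition 3.** The *optimal utilization bound* $\rho^*(K,z)$ is the supremum of all $\rho$ with the following property. On every platform with $K$ pools, every task system with $Z_{\max}\le z$ and all loads at most $\rho$ has an online scheduler that meets all deadlines, for all releases and request sequences.

## 3. Supporting Applications with Contended I/O

We first describe a way of assigning priorities that guarantees progress whatever the jobs request. We then build a scheduler from it and derive a schedulability test.

### 3.1 Bid-based Technique

Partition the pools into $G$ *groups*. The main case is $G=K$, with one pool per group. Fix a positive integer $q$ and let $N=qG$.

A *lane* is a vector $v=(v_1,\dots,v_G)$ whose entries are positive multiples of $1/N$ with sum 1. The entry $v_g$ is the lane's *bid* for group $g$. The number of lanes is $M=\binom{N-1}{G-1}$.

**Lemma 1.** *Let every lane ask for one group. Let $w_g$ be the largest bid for $g$ among the lanes that ask for $g$, or 0 if there are none. Then*

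$$\sum_g w_g\ \ge\ 1-\frac{G-1}{N}\ >\ 1-\frac1q .$$

*Proof.* Each $w_g$ is a multiple of $1/N$. If the claim fails, then $\sum_g(w_g+1/N)\le1$. Some lane $v$ therefore has $v_g>w_g$ for every $g$. This is impossible for the group that $v$ asks for. ∎

Suppose each winner is charged its bid. Every slot then collects almost 1. A job that stays on one lane pays a total that is bounded in terms of its budgets alone, so the order of its requests does not matter.

This controls throughput but not deadlines, because the requests decide which lanes win and may starve a lane. The algorithm below moves starved jobs to reserved slots. The main work is to show that few jobs need this, even when the periods span arbitrarily many scales.

### 3.2 BID Scheduling Algorithm

Let $q\ge8$, $b=(4q)^G$ and $z=b^{-25}$. Until Theorem 1 we assume that

$$Z_{\max}\le z\qquad\text{and}\qquad\sum_{r\in g}\rho_r\le1-\frac7q\quad\text{for every group }g. \tag{1}$$

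We use the inequalities $b\ge32$, $4qG\le b$ and $M\le(eq)^G\le b$ without further comment.

**Levels and blocks.** Task $\tau_i$ and its jobs have *level* $k$ if $b^{k+1}\le T_i<b^{k+2}$. By (1), $k\ge24$. A *$k$-block* is an interval $[jb^k,(j+1)b^k)$ with integer $j\ge0$.

**Shapes and classes.** The *shape* $a_i\in[0,1]^G$ of $\tau_i$ is obtained by rounding each number $\sigma_i^{-1}\sum_{r\in g}C_{i,r}/m_r$ up to a multiple of $1/N$. The entries of $Na_i$ are nonnegative integers with sum at most $N+G$. Hence there are at most $\binom{N+2G}{G}\le(e(q+2))^G\le b$ shapes.

A *class* $\kappa$ is a nonempty set consisting of all tasks with a given level $k$ and a given shape $a_\kappa$. Define

$$U_\kappa=\sum_{i\in\kappa}\frac{\sigma_i}{T_i},\qquad U'_\kappa=\frac{U_\kappa}{1-1/q},\qquad U''_\kappa=\frac{U_\kappa}{1-4/q}.$$

Then $\sum_\kappa U_\kappa\le G$ and $U''_\kappa\le2U_\kappa$.

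**Virtual processors.** Each class $\kappa$ of level $k$ simulates a continuous-time processor of speed $U'_\kappa$, on which each of its jobs requires work equal to its size. A job with deadline $d$ has *virtual deadline* $(\lfloor d/b^k\rfloor-2)b^k$. The virtual processor runs preemptive EDF, with ties broken by earlier release and then by task index.

**State of a lane.** A lane holds a set of jobs. Lower levels have higher priority, and within a level, earlier assignment to the lane gives higher priority. For each pool $r$, the lane has a *buffer* with $m_r$ places. For each class, it has a *counter*, initially 0.

**Definition 4.** In each slot $t$, BID performs the following steps.

1. **Enter.** A job *enters* in the slot in which its virtual execution begins. Entering jobs are handled one at a time. Each is assigned to a lane whose counter for its class is smallest, and its size is added to that counter.

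2. **Fill.** Each lane repeats the following while none of its buffers is full. It takes its highest-priority job that is not in a buffer and puts it in the buffer of the pool it requests. If there is no such job, it puts a dummy in the buffer of pool 1. Afterwards the lane has exactly one full buffer, and it asks for the group of that pool.

3. **Serve.** There are three kinds of slots.
   - If $t\equiv0\pmod q$, the slot is a *rescue slot*. Each pool serves as many evicted jobs (step 5) requesting it as it can, lower levels first.
   - If $t\equiv1\pmod q$, the slot is a *sweep slot*. All buffers of one lane are served. The lanes take sweep slots in turn.
   - Otherwise the slot is an *auction slot*. For each group $g$ that is asked for, a highest bidder among the lanes asking for $g$ wins, and its full buffer is served.

   A served buffer is emptied. Its dummies and finished jobs disappear, and its other jobs remain on the lane.

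4. **Drain.** Let $h_v(t)=v_g$ if lane $v$ won group $g$ in an auction in this slot, and $h_v(t)=0$ otherwise. The counter of class $\kappa$ on lane $v$ is reduced by $U''_\kappa h_v(t)$, but not below 0.

5. **Evict.** Suppose a level-$k$ job entered in some $k$-block and is unfinished at the end of the next $k$-block. At that moment it is removed from its lane and from any buffer. The $k$-block that starts then is its *rescue block*.

Releases occur at integer times, so step 1 is online. Step 3 serves at most $m_r$ jobs on pool $r$ and serves no job twice.

### 3.3 Scheduling Analysis

We analyze BID as if every job could start at its release. We will show that all deadlines are then met, so no job ever has to wait for its predecessor.

**Clocks and charges.** The *clock* of lane $v$ is $H_v(t)=\sum_{t'<t}h_v(t')$. Among any $L$ consecutive slots, at least $(1-2/q)L-2$ are auction slots. By Lemma 1,

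$$\sum_v\bigl(H_v(t+L)-H_v(t)\bigr)\ge(1-3/q)L-2. \tag{2}$$

When $v$ wins group $g$ with the buffer of pool $r$, we *charge* $v_g/m_r$ to each of the $m_r$ entries. These charges add up to $h_v(t)$. The total charge to a job of $\tau_i$ on lane $v$ is at most

$$\sum_g v_g\sum_{r\in g}\frac{C_{i,r}}{m_r}\le\sigma_i\langle a_i,v\rangle,\qquad\text{where }\langle a_i,v\rangle\le1. \tag{3}$$

By (1) and the rounding of shapes, $\sum_\kappa U_\kappa a_{\kappa,g}\le1-7/q+G/N=1-6/q$ for every $g$. Hence every lane satisfies

$$\sum_\kappa U''_\kappa\langle a_\kappa,v\rangle\le\frac{1-6/q}{1-4/q}\le1-\frac2q. \tag{4}$$

For a class $\kappa$ of level $k$, let

$$\beta_\kappa=\min(z,U_\kappa)\,b^{k+2},\qquad X_\kappa=2b^2\beta_\kappa .$$

Every job of the class has size at most $\beta_\kappa$. Also $U_\kappa\le G\beta_\kappa$, because $zb^{k+2}\ge1$ and $U_\kappa\le G$. Each level has at most $b$ classes, so

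$$\sum_{\kappa\text{ of level}\,\le k}X_\kappa\le4zb^{k+5}. \tag{5}$$

**Lemma 2.** *Let $\kappa$ be a class of level $k$.*

*(a) Each of its jobs enters, and the two $k$-blocks after its entry block end by its deadline.*

*(b) Its jobs that enter in any $L$ consecutive slots have total size at most $U'_\kappa L+b^2\beta_\kappa$.*

*Proof.* A virtual deadline precedes the real one by less than $3b^k\le T_i/q$. Running every job from its release at rate $\sigma_i/((1-1/q)T_i)$ therefore meets all virtual deadlines, with total speed at most $U'_\kappa$. EDF meets all deadlines on a preemptive uniprocessor whenever any schedule does [6]. So each job enters before its virtual deadline. That deadline is a $k$-block boundary at least $2b^k$ before the real one, which proves (a).

For (b), consider the jobs that are virtually started but unfinished at the end $t$ of the $L$ slots. By the tie-breaking rule, their virtual deadlines are distinct. These deadlines are multiples of $b^k$ in $(t,t+b^{k+2})$, so there are at most $b^2$ such jobs. Every other job that entered in the $L$ slots received all its virtual work within them. ∎

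**Lemma 3.** *For $t_1\le t_2$, the jobs of class $\kappa$ that enter lane $v$ in slots $t_1,\dots,t_2$ have total size at most*

$$U''_\kappa\bigl(H_v(t_2)-H_v(t_1)\bigr)+X_\kappa .$$

*Proof.* The first term bounds the amount drained from the counter in slots $t_1,\dots,t_2-1$. It therefore suffices to show that no counter of the class ever exceeds $X_\kappa$. We use induction over assignments and drop the subscript $\kappa$.

Consider an assignment in slot $t$. Let $t_0\le t$ be the last slot at whose start some counter of the class was 0. Slot 0 has this property, so $t_0$ exists. At the start of $t_0$ the counters sum to at most $(M-1)X$. No reduction is cut off at 0 in slots $t_0,\dots,t-1$.

Put $L=t-t_0$. By Lemma 2(b) and (2), the sum of the counters just before the assignment is at most

$$(M-1)X+U'(L+1)+b^2\beta-U''\bigl((1-3/q)L-2\bigr).$$

Since $U'\le(1-3/q)U''$ and $3U''\le6G\beta$, this is at most $(M-1)X+(b^2+6G)\beta$. The job is assigned to a smallest counter, whose new value is at most

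$$\frac{(M-1)X+(b^2+6G+M)\beta}{M}\le X .\qquad∎$$

The next lemma bounds the time a job spends on its lane, measured on that lane's clock. Let $R_k=zb^{k+7}$.

**Lemma 4.** *If a level-$k$ job enters lane $v$ in slot $s$ and is on the lane in slot $t\ge s$, then $H_v(t+1)-H_v(s)\le R_k$.*

*Proof.* We use induction on $s$. Call the job $J$ and its task $\tau_i$. Suppose that $D=H_v(t+1)-H_v(s)>R_k$. The charges made on lane $v$ in slots $s,\dots,t$ add up to $D$. We bound them in two parts.

**Part A: dummies and jobs of lower priority than $J$.** Because of the sweep slots, every stay in a buffer lasts at most $qM$ slots. An entry of this part was inserted either before slot $s$ or while $J$ was itself in a buffer. Job $J$ has at most $C_i$ stays. Such entries are therefore present in at most

$$qM+2qMC_i\le b^2C_i\le zb^{k+4}$$

of the slots $s,\dots,t$. The charges in each slot total at most 1.

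**Part B: $J$ and jobs of higher priority.** Consider such a job, of level $\ell\le k$, that is charged in these slots. Let $s'$ be its entry slot. If $s'<s$, the job was on the lane in slot $s-1$, and induction gives $H_v(s')\ge H_v(s)-R_\ell$. This inequality is trivial if $s'\ge s$.

If $\ell=k$, then $s'\le s$. By Lemma 3, such jobs of a class $\kappa$ have total size at most $U''_\kappa R_k+X_\kappa$.

If $\ell<k$, then $s'\le t$ and $R_\ell\le R_k/b$. The corresponding bound is $U''_\kappa(D+R_k/b)+X_\kappa$.

Both bounds are at most $U''_\kappa(1+1/b)D+X_\kappa$. Adding the two parts and using (3), (4) and (5),

$$D\le\Bigl(1-\frac2q\Bigr)\Bigl(1+\frac1b\Bigr)D+4zb^{k+5}+zb^{k+4}\le\Bigl(1-\frac1q\Bigr)D+5zb^{k+5}.$$

Thus $D\le5qzb^{k+5}\le R_k$, a contradiction. ∎

For an $\ell$-block $P$, let $F_v(P)$ be the total size of the level-$\ell$ jobs evicted from lane $v$ at the end of $P$. These jobs were on the lane throughout $P$. By Lemma 4,

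$$F_v(P)>0\quad\Longrightarrow\quad\text{the mean of }h_v\text{ on }P\text{ is at most }zb^7. \tag{6}$$

Lemma 4 also shows that they all entered within the last $R_\ell$ units of the lane's clock. By Lemma 3 and (5),

$$F_v(P)\le2GR_\ell+4zb^{\ell+5}\le zb^8|P|. \tag{7}$$

Summing (7) over all levels would give a bound that grows with the range of the periods. The next lemma avoids this. A lane that is slow for a long time receives few jobs, and on average a lane's speed can drop sharply at only a bounded number of scales.

**Lemma 5.** *For every $k$-block $I$,*

$$\sum_v\ \sum_{P\subseteq I}F_v(P)\le\frac{|I|}{4q},$$

*where $P$ ranges over the blocks of all levels $0,\dots,k$.*

*Proof.* Fix a lane $v$. By (7), the levels $\ell>k-8$ contribute at most $8zb^8|I|$.

For each $\ell\le k-8$, divide $I$ into $(\ell+8)$-blocks $Q$. The *contribution* of $Q$ is the sum of $F_v(P)$ over the $\ell$-blocks $P\subseteq Q$. There are two cases for a block with positive contribution.

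**Case 1: the mean of $h_v$ on $Q$ is at most $2b^{-3}$.** The evicted jobs entered in $Q$ or in the $\ell$-block just before it. By Lemma 3, a class $\kappa$ of level $\ell$ contributes at most

$$2U_\kappa\bigl(2b^{-3}|Q|+b^\ell\bigr)+2U_\kappa b^{\ell+4}\le5b^{-3}U_\kappa|Q| .$$

Each class has only one level, and $\sum_\kappa U_\kappa\le G$. So the total for this case, over all levels, is at most $5Gb^{-3}|I|$.

**Case 2: the mean of $h_v$ on $Q$ exceeds $2b^{-3}$.** Let $f_\ell$ be the function on the slots of $I$ that replaces $h_v$ by its mean on each $\ell$-block. By (6), some $\ell$-block in $Q$ has mean at most $zb^7\le b^{-3}$. Therefore

$$\sum_{t\in Q}\bigl(f_\ell(t)-f_{\ell+8}(t)\bigr)^2\ge b^{-6}b^\ell=b^{-14}|Q|. \tag{8}$$

The functions $f_0,\dots,f_k$ are orthogonal projections of $f_0$ onto nested subspaces. So the differences $f_\ell-f_{\ell+1}$ are pairwise orthogonal, and their squared Euclidean norms sum to at most $\|f_0\|^2\le|I|$. Hence

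$$\sum_{\ell\le k-8}\|f_\ell-f_{\ell+8}\|^2\le8|I| .$$

By (8), the blocks of Case 2, over all levels, have total length at most $8b^{14}|I|$. By (7), they contribute at most $8zb^{22}|I|$.

Summing over the $M\le b$ lanes and using $z=b^{-25}$, the total is at most

$$b\,\bigl(5Gb^{-3}+16zb^{22}\bigr)|I|\le\frac{21G}{b^2}|I|\le\frac{|I|}{4q}.\qquad∎$$

**Lemma 6.** *Every evicted job finishes within its rescue block.*

*Proof.* Suppose not. Among the jobs that fail to do so, choose $J$ whose rescue block $I$ ends first. Let $J$ have level $k$ and belong to $\tau_i$.

Consider an evicted job of level at most $k$ that is served in a rescue slot of $I$. Its rescue block starts before $I$ ends. By the choice of $J$, that block also ends after $I$ starts. Blocks are nested or disjoint, so it lies inside $I$. The job was therefore evicted at the end of a block contained in $I$ or in the preceding $k$-block. By Lemma 5, all such jobs have total size at most $b^k/(2q)$.

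The block $I$ contains $b^k/q$ rescue slots. In each one that does not serve $J$, these jobs occupy a whole pool and consume size 1. So $J$ is served at least $b^k/(2q)>zb^{k+2}\ge C_i$ times, a contradiction. ∎

Lemmas 2(a) and 6 give the following schedulability test.

**Theorem 1.** *Partition the pools into $G$ groups, and let $q\ge8$ be an integer. BID meets all deadlines, for all releases and request sequences, provided that*

$$Z_{\max}\le(4q)^{-25G}\qquad\text{and}\qquad\sum_{r\in g}\rho_r\le1-\frac7q\quad\text{for every group }g .$$

With one pool per group, the test accepts utilization $(1-7/q)\,m_r$ on every pool $r$ at once.

**Compared to global EDF.** Call a scheduler *single-order* if it gives each job one fixed priority and every pool serves its highest-priority requesters. Global EDF and all fixed-priority policies, applied to every pool, are of this kind.

**Theorem 2.** *Let $z>0$ and $\rho>1/K$. On $K$ single-unit pools, there is a task system with $Z_{\max}\le z$ and all loads at most $\rho$ on which every single-order scheduler can miss a deadline.*

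*Proof.* Take $n\ge K\rho/z$ tasks and a large integer $E$. All budgets equal $C=E+nK$, and all periods equal $T=\lceil nC/\rho\rceil$. Release one job of each task at time 0, first requesting pool 1. Number the jobs by decreasing priority.

Divide time into rounds of $E$ slots, indexed in lexicographic order by the pairs $(i,r)$ with $1\le i\le n$ and $1\le r\le K$. Every request revealed in round $(i,r)$ names pool $r$. Job $i$ ends in the last slot of round $(i,K)$.

In round $(i,r)$, job $i$ is served in every slot, and it occupies pool $r$ except possibly in the first slot of round $(i,1)$. Each lower-priority job is served at most once in the round, because afterwards it waits for pool $r$. So all budgets are respected. The last job ends at time $nKE$, which exceeds $T$ for large $E$. ∎

## 4. Unavoidable Utilization Loss

Lemma 1 needs many lanes, so that every vector with a small sum is exceeded in all coordinates by some lane. We now show that few tasks cannot have this covering property, and that an adversary can exploit this against every online scheduler. Throughout, $K\ge2$.

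### 4.1 Evading Vectors

**Definition 5.** A number $\theta>0$ is *$n$-evasive* if the following holds for any probability vectors $p_1,\dots,p_n\in\mathbb R^K$. There is a vector $w\ge0$ with $\sum_rw_r\le\theta$ such that each $p_i$ has a coordinate $r$ with $p_{i,r}\le w_r$.

**Lemma 7.** *(a) If $0<\theta<1$ and $n\bigl((1-\theta)/\theta\bigr)^{K-1}<1$, then $\theta$ is $n$-evasive.*

*(b) For every integer $s\ge0$, the number $2(s+1)/K$ is $2^s$-evasive.*

*Proof.* (a) Let $\Delta$ be the simplex of probability vectors. The points of $\theta\Delta$ that are smaller than $p_i$ in every coordinate lie in $p_i-(1-\theta)\Delta$. They make up at most a fraction $((1-\theta)/\theta)^{K-1}$ of the $(K-1)$-dimensional volume of $\theta\Delta$. Some $w\in\theta\Delta$ avoids all $n$ such sets.

(b) A probability vector has at least $K/2$ entries that are at most $2/K$. So in any collection of such vectors, some coordinate is at most $2/K$ for at least half of them. Select that coordinate, discard those vectors, and repeat. No vector remains after $s+1$ steps. Set $w_r=2/K$ on the selected coordinates and $w_r=0$ elsewhere. ∎

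### 4.2 Adversary Analysis

**Lemma 8.** *Let $\theta$ be $n$-evasive and let $\rho>\theta$. On $K$ single-unit pools, there is a system of $n$ tasks with all loads at most $\rho$ and $Z_{\max}\le K\rho/n$ on which every online scheduler can have unbounded tardiness.*

*Proof.* Let $E$ be a large integer. All budgets equal $C=E^3+E$, and all periods equal $T=\lceil nC/\rho\rceil$. This gives the stated bounds on the loads and on $Z_{\max}$. Jobs are released periodically from time 0.

For each task, the adversary keeps a vector $y_i\in\mathbb Z^K$, initially 0. It counts the task's services on each pool since its last reset. Define

$$\varphi(y)=E^2\ln\Bigl(\frac1K\sum_re^{y_r/E^2}\Bigr),\qquad\Phi=\sum_i\varphi(y_i).$$

The gradient of $\varphi$ is a probability vector, and $\varphi(y)\ge\max_ry_r-E^2\ln K$. The potential $\Phi$ starts at 0 and is never negative.

Time is divided into epochs of $E$ slots. At the start of each epoch, the adversary takes two steps.

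1. For each task with $\max_ry_{i,r}\ge E^3$, it resets $y_i$ to 0 and decides that the next service of the task's current job will be that job's last. Jobs end in no other way.
2. It applies Definition 5 to the vectors $p_i=\nabla\varphi(y_i)$. This gives $w$ and pools $r(i)$ with $p_{i,r(i)}\le w_{r(i)}$. Every request of $\tau_i$ revealed during the epoch names $r(i)$.

Every entry of $y_i$ stays at most $E^3-1+E$. All services of a job except its last fall between two consecutive resets, or before the first reset. So the budgets are respected.

We now bound the growth of $\Phi$ in an epoch. Each task has at most one request that was revealed before the epoch, and serving it adds at most 1. During the epoch, each partial derivative of $\varphi$ at $y_i$ grows by a factor of at most $e^{1/E}$. Every other service on pool $r$ therefore adds at most $e^{1/E}w_r$. Each pool performs at most $E$ services, so the services of the epoch add at most $e^{1/E}\theta E+n$.

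Every completed job requires a reset, and a reset lowers $\Phi$ by at least $E^3-E^2\ln K$. So when $t$ is a multiple of $E$, at most $\mu t$ jobs finish by time $t$, where

$$\mu=\frac{e^{1/E}\theta+n/E}{E^3-E^2\ln K}.$$

Jobs are released at rate $n/T$. As $E\to\infty$, we have $\mu E^3\to\theta$ and $(n/T)E^3\to\rho$. For large $E$, the number of unfinished jobs therefore grows without bound, and so does tardiness. ∎

**Theorem 3.** *For $K\ge2$ and $0<z\le1/2$,*

$$\rho^*(K,z)\le\min\Bigl\{1-\tfrac16z^{1/(K-1)},\ \ \frac{14\log_2(1/z)}{K}\Bigr\}.$$

*This holds already for single-unit pools and identical periodic tasks, and it remains true if only bounded tardiness is required.*

*Proof.* For the first bound, let $n=\lceil K/z\rceil\le2K/z$ and $\theta=1-z^{1/(K-1)}/6$. Since $\theta\ge5/6$,

$$n\Bigl(\frac{1-\theta}{\theta}\Bigr)^{K-1}\le\frac{2K}{5^{K-1}}<1 .$$

Apply Lemmas 7(a) and 8 with any $\rho\in(\theta,1]$. The resulting system has $Z_{\max}\le K/n\le z$.

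For the second bound, let $x=\log_2(1/z)\ge1$, $s=\lceil2x\rceil+3$ and $n=2^s$. Then $\theta=2(s+1)/K\le14x/K$. Since $s\ge5$, we have $s+1<2^{(s+1)/2}$, and hence

$$K\theta/n<2^{(3-s)/2}\le z .$$

Apply Lemmas 7(b) and 8 with $\rho>\theta$ arbitrarily close to $\theta$. ∎

The density test [9] and the read-write test of [15] lose an amount of utilization that is linear in the largest task utilization. Theorem 3 rules out such a test for arbitrary interleavings once $K\ge3$. On one CPU and two devices, for example, the condition that all loads are at most $1-AZ_{\max}$ is insufficient for every constant $A$.

Theorems 1 and 3 together determine the optimal bound up to the constant in its exponent.

**Theorem 4.** *For all $K\ge2$ and $0<z\le1/2$,*

$$1-z^{1/(1200K)}\ \le\ \rho^*(K,z)\ \le\ 1-z^{86/K}.$$

The proof is in the appendix. In particular, $\rho^*(K,z)\to1$ as $z\to0$ for fixed $K$, while $\rho^*(K,z)=\Theta(\log(1/z)/K)$ for $2^{-K}\le z\le1/2$.

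## 5. Case Study

The task systems in Theorem 2 and Lemma 8 have a simple form: $K$ single-unit pools, $n$ tasks released together with a common period, and all budgets equal to $C$. For such systems, bidding alone suffices and the constants are small.

**Scheduler.** Take $G=K$. Place one job on each lane, and replace it by an unstarted job when it finishes. In every slot, each pool serves its highest bidder.

**Performance.** While all lanes are occupied, Lemma 1 shows that each slot collects charges of at least $1-(K-1)/N$. Each job pays at most $C$ in total. Once a lane cannot be filled, at most $M-1$ jobs remain, and at least one of them is served in every slot. The batch therefore ends by time

$$\frac{nC}{1-(K-1)/N}+(M-1)KC. \tag{9}$$

For one CPU, one disk and $n=100$, take $N=10$, so that $M=9$. Then (9) is below $128C$, and a load of 78% is guaranteed on both resources. By the proof of Theorem 2, the guarantee of a single-order scheduler on these systems is at most about 50% for large $C$.

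For fixed $K$, choosing $N$ of order $n^{1/K}$ in (9) gives a utilization loss of $O(n^{-1/K})$. Lemmas 7(a) and 8 force a loss of $\Omega(n^{-1/(K-1)})$ when $C$ is large. On these systems, the best exponent thus lies between $1/K$ and $1/(K-1)$.

## 6. Conclusion

We have considered sporadic HRT tasks that interleave arbitrarily among $K\ge2$ preemptible resource pools, with each task's total budget at most a fraction $z\le1/2$ of its period. The optimal online utilization bound is $1-z^{\Theta(1/K)}$. Sufficiently light tasks can use almost all of every processor and device without any change to their I/O placement. Schedulers that rank jobs in one fixed order on all resources cannot achieve this.

Three questions remain open. The first is the exact exponent, together with a version of Theorem 1 whose constants are as small as those of Sec. 5. The second is how the bound improves when the number of phases per job is limited, since our impossibility results use many phases and do not apply to three-phase read-write tasks. The third is the effect of preemption overheads and of I/O operations that cannot be interrupted for several slots.

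## Appendix A. The Proof of Theorem 4

We first need a simple bound for tasks that are too heavy for Theorem 1.

**Lemma 9.** *If $Z_{\max}\le1/2$ and $\sum_r\rho_r\le1/6$, then rate-monotonic priorities on all pools meet all deadlines.*

*Proof.* Consider an earliest missed deadline, belonging to a job of $\tau_i$. Each higher-priority task $\tau_j$ has at most $T_i/T_j+2\le3T_i/T_j$ jobs that are served in this job's window. All these jobs together have size at most $3T_i\sum_r\rho_r\le T_i/2$. They consume size at least 1 in every slot of the window in which the job is not served. So the job is served at least $T_i/2\ge C_i$ times, a contradiction. ∎

*Proof of Theorem 4.* Let $x=\log_2(1/z)$ and $\alpha=x/K$, so that $z^{1/K}=2^{-\alpha}$. Write $\rho^*$ for $\rho^*(K,z)$.

**Upper bound.** We use Theorem 3 and the inequality $u/2\le1-2^{-u}$ for $0\le u\le1$. If $\alpha\le1/28$, then

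$$\rho^*\le14\alpha\le1-2^{-28\alpha}\le1-2^{-86\alpha}.$$

If $\alpha>1/28$, then

$$1-\rho^*\ge\tfrac16z^{1/(K-1)}\ge2^{-2\alpha-3}\ge2^{-86\alpha}.$$

**Lower bound.** Since $1-2^{-u}\le u$ for $u\ge0$, in the first two cases it suffices to show that $\rho^*\ge\alpha/1200$.

**Case A: $x<150$.** Lemma 9 gives $\rho^*\ge1/(6K)\ge\alpha/900$.

**Case B: $x\ge150$ and $\alpha\le600$.** Apply Theorem 1 with $q=16$ and $G=\min(K,\lfloor x/150\rfloor)$. Its first condition holds because $z\le2^{-150G}$.

If $G=K$, then $\rho^*\ge9/16\ge\alpha/1200$. Otherwise $G\ge x/300$, and we choose groups of at most $2K/G$ pools each. This gives

$$\rho^*\ge\frac9{16}\cdot\frac G{2K}\ge\frac{\alpha}{1200}.$$

**Case C: $\alpha>600$.** Apply Theorem 1 with $G=K$ and $q=\lfloor2^{\alpha/25}/4\rfloor$. Then $q\ge2^{\alpha/25}/8\ge8$ and $z\le(4q)^{-25K}$. Hence

$$1-\rho^*\le\frac7q\le2^{6-\alpha/25}\le2^{-\alpha/1200}.\qquad∎$$
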